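# The Berry–Esseen Bound for Sequentially Stopped Studentized U-Statistics

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a nondegenerate U-statistic of i.i.d. data, studentized by the jackknife, whose fixed kernel has a finite $(2+\delta)$-th moment, $0<\delta\le1$. Sampling ends when the estimated information reaches $\lambda$. Once a fixed fraction of this information is collected, it also ends when one of two separated Lipschitz boundaries is crossed. If the pilot sample size is $o(\lambda)$ and of order at least $\lambda^{\delta/2}$, the decision probabilities are within $O(\lambda^{-\delta/2})$ of their Brownian limits. In particular, the Chow–Robbins–Sproule confidence interval of half-width $d$ has coverage error $O(d^{\delta})$. The exponent in the underlying uniform normal approximation cannot be improved.

Keywords: Studentized U-statistics, Berry–Esseen bound, fixed-width confidence interval, sequential test, boundary crossing.

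## 1. Introduction and results

Let $X_1,X_2,\ldots$ be i.i.d. observations and let $h$ be a symmetric function of $m\ge1$ arguments. Put $\theta=Eh(X_1,\ldots,X_m)$, $g(X_1)=E(h(X_1,\ldots,X_m)-\theta\mid X_1)$ and

$$U_n=\binom nm^{-1}\sum_{i_1<\cdots<i_m\le n}h(X_{i_1},\ldots,X_{i_m}),\qquad S_n^2=(n-1)\sum_{i=1}^n(U_n^{(i)}-U_n)^2,$$

where $U_n^{(i)}$ is computed without $X_i$. Let $\Phi$ be the standard normal distribution function.

Arvesen (1969) proved that $\sqrt n(U_n-\theta)/S_n$ is asymptotically normal. For $m=2$, Callaert and Veraverbeke (1981) and Zhao (1983) obtained the rate $n^{-1/2}$, and Lin (1997) gave the rate $n^{-\delta/2}$ under

$$E|h(X_1,\ldots,X_m)|^{2+\delta}<\infty\ \text{ for some }0<\delta\le1,\qquad Eg(X_1)^2>0. \tag{1.1}$$

Leung, Shao and Zhang (2023) treated every degree under a third moment. Jing, Liu, Wang and Zhou (2026) reached the optimal moment conditions for the rate $n^{-1/2}$ when $m=2$.

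In these results $n$ is not random. A principal use of $S_n$, however, is to decide when to stop sampling. Chow and Robbins (1965), for the mean, and Sproule (1985), for U-statistics, used rules of the form

$$N_d=\inf\{n\ge n_0:\ n\ge x_0^2(S_n^2+n^{-1})/d^2\},\qquad x_0>0. \tag{1.2}$$

The coverage of $U_{N_d}\pm d$ then tends to $2\Phi(x_0)-1$ as $d\to0$. Rates were studied under stronger moment conditions by Callaert and Janssen (1981), Mukhopadhyay (1981) and Aerts and Callaert (1986). Their approach, like that of Landers and Rogge (1976), compares $N_d$ with a nonrandom index and in general cannot get beyond $d^{1/2}$. Since $N_d$ is of order $d^{-2}$, this is only the square root of the Berry–Esseen rate.

For boundary crossing, Nagaev (1970) and Sakhanenko (1974) obtained the full rate for sums with known variance. Lai and Wang (1994) gave expansions for stopped random walks under smoothness and moment conditions. For studentized U-statistics under continuous monitoring, Cai, Hu and Li (2026) proved asymptotic coverage results.

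Does the fixed-sample rate survive sequential stopping under (1.1) alone? We show that it does.

Fix $0\le\gamma\le1$, $\nu\ge0$ and $L\ge1$. For a large parameter $\lambda$ define

$$\hat S_n^2=S_n^2+\frac\nu n,\qquad t_n=\frac{n}{\lambda\hat S_n^{2\gamma}},\qquad y_n=\sqrt{t_n}\,\frac{\sqrt n(U_n-\theta)}{\hat S_n},$$

with any convention when $\hat S_n=0$. For $\gamma=0$, time is measured by the sample size. For $\gamma=1$ it is measured by the estimated information, as in sequential clinical trials (Jennison and Turnbull 2000). The sequence $t_n$ need not be monotone.

A *design* consists of a time $t_*\in[1/L,1]$, two $L$-Lipschitz functions $G_\pm$ on $[t_*,1]$ with $G_+-G_-\ge1/L$, and a real number $x\in[G_-(1),G_+(1)]$. We also allow $G_+\equiv\infty$ and $G_-\equiv-\infty$. Put

$$R_+=\{t_*\le t<1,\ y\ge G_+(t)\}\cup\{t\ge1,\ y>x\},$$

$$R_-=\{t_*\le t<1,\ y\le G_-(t)\}\cup\{t\ge1,\ y\le x\},$$

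$$R=R_+\cup R_-,\qquad N=\inf\{n\ge n_0:\ (t_n,y_n)\in R\}.$$

Let $\pi_+$ be the probability that the graph $(t,W_t)$ of a standard Brownian motion first enters $R$ at a point of $R_+$.

**Theorem 1.** *Assume (1.1), $n_0=o(\lambda)$ and $\lambda^{\delta/2}=O(n_0)$. Then, as $\lambda\to\infty$, uniformly over all designs with the given $L$,*

$$P\big((t_N,y_N)\in R_+\big)=\pi_++O(\lambda^{-\delta/2}).$$

*This remains true if, on $\{t_N\ge1\}$, $y_N$ is replaced by any random variable $y'$ with $|y'-y_N|\le L(1+|y_N|)(t_N-1)$.*

With $\gamma=\nu=0$, $\lambda=n$ and no boundaries, this is Lin's theorem for every degree. With $\gamma=1$, a sequential test of $\theta=\theta_0$ uses $y_n+\sqrt\lambda(\theta-\theta_0)t_n$. Adding a linear function to the boundaries therefore gives the same accuracy for the level and for the power when $\sqrt\lambda(\theta-\theta_0)$ is bounded.

For the rule (1.2), with a fixed $n_0>m$, write

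$$D_d=\sup_x\big|P\big(x_0(U_{N_d}-\theta)/d\le x\big)-\Phi(x)\big|.$$

**Theorem 2.** *Under (1.1), $D_d=O(d^\delta)$ as $d\to0$. In particular,*

$$P(|U_{N_d}-\theta|\le d)=2\Phi(x_0)-1+O(d^\delta).$$

**Theorem 3.** *Let $U_n$ be the sample mean. If $P(X_1=\pm1)=1/2$, then $\liminf_{d\to0}D_d/d>0$. For each $0<\delta<1$ there is a distribution satisfying (1.1) with $\limsup_{d\to0}d^{-\delta}\log(1/d)D_d=\infty$.*

As far as we know, Theorems 1 and 2 are new even for the sample mean. The constants depend on the kernel and the distribution. Theorem 3 concerns $D_d$; the error in two-sided coverage may be smaller.

The proof follows a solution of the heat equation along the path, a method going back to Kolmogorov and Petrovsky (see Khintchine 1933). We use a self-improving concentration bound in the spirit of Bolthausen (1982), and correctors as in Papanicolaou, Stroock and Varadhan (1977). Jing et al. (2026) also control the degenerate terms through running maxima of conditional moments.

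## 2. Proofs

Write $E_n$ for conditional expectation given $X_1,\ldots,X_n$, and $\Delta a_n=a_{n+1}-a_n$. Constants $C,c>0$ do not depend on $\lambda$ or on the design, and $\lambda$ is taken large. A kernel is *canonical* if its integral in each argument vanishes.

**Lemma 1.** *Let $1<q\le2$, let $\varphi\in L^q$ be canonical of order $j\ge1$, and put $Q_n=\sum_{i_1<\cdots<i_j\le n}\varphi(X_{i_1},\ldots,X_{i_j})$. Then*

$$E\max_{n\le k}|Q_n|^q\le Ck^j,\qquad E\max_{n\le k}E_n|\Delta Q_n|^q\le Ck^{j-1}.$$

*Proof.* The second bound for order $j$ follows from the first for order $j-1$ by fixing the last argument. The first for order $j$ then follows from Doob's inequality and the inequality $E|\sum d_i|^q\le2\sum E|d_i|^q$ for martingale differences (von Bahr and Esseen 1965). ∎

After centering and rescaling, assume $\theta=0$ and $m^2Eg(X_1)^2=1$. Put

$$p=1+\delta/2,\quad \varepsilon=\lambda^{1-p}\ge\lambda^{-1/2},\quad s_0=1/(10L),\quad k_0=\lceil s_0\lambda\rceil,\quad k_1=\lceil2\lambda\rceil.$$

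**Step 1. Early stopping, decomposition and truncation.** Let $q_{ni}$ be the average of $h$ over the $m$-subsets of $\{1,\ldots,n\}$ containing $i$. Then

$$S_n^2=\frac{m^2(n-1)}{(n-m)^2}\sum_{i=1}^n(q_{ni}-U_n)^2. \tag{2.1}$$

Thus $S_n$ is a seminorm in the kernel. For $h_1=\sum_i g(x_i)$, $S_n^2(h_1)$ is the sample variance of the $mg(X_i)$. It dominates a U-statistic with bounded kernel and mean above $3/4$. The maximal inequality for reverse martingales gives $S_n^2(h_1)\ge1/2$ for all $n\ge n_0$, except with probability $C/n_0$.

For the kernel $h-h_1$, the sequence $n^{-1}\sum_iq_{ni}^2$ is a reverse submartingale by Jensen's inequality, with mean $O(1/n)$. Hence $S_n(h-h_1)\le1/4$ for all $n\ge n_0$, except with probability $C/n_0$. Therefore

$$P(S_n^2<1/5\text{ for some }n\ge n_0)\le C\varepsilon. \tag{2.2}$$

Outside this event, $t_n<1/L$ for $n_0\le n<k_0$, so $N\ge k_0$.

Let $U_{nl}$ be the average of $h(X_I)h(X_J)$ over pairs of $m$-subsets with $|I\cap J|=l$. It is a U-statistic with kernel in $L^p$. Expanding (2.1) gives

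$$S_n^2=\frac{n(n-1)}{(n-m)^2}\sum_{l=0}^m(nl-m^2)\binom ml\binom{n-m}{m-l}\binom nm^{-1}U_{nl}.$$

The coefficients are rational in $n$. Their limits are $-m^2$ for $l=0$, $m^2$ for $l=1$, and zero otherwise. Hoeffding's decomposition now yields

$$nU_n=\sum_{i\le n}mg(X_i)+A_n,\qquad n(\hat S_n^2-1)=\sum_{i\le n}v(X_i)+B_n, \tag{2.3}$$

where $v\in L^p$ has mean zero. Here $A_n$ and $B_n$ are finite sums of terms $c(n)Q_n$, with canonical kernels in $L^2$ and $L^p$ respectively. The functions $c(n)$ are rational, and are $O(n^{1-j})$ for order $j\ge2$. Orders $j=0,1$ occur only in $B_n$, with $c(n)=O(n^{-j})$.

For $n<k_0$, redefine $A_n$ and $B_n$ by using $c(k_0)$ in place of $c(n)$. Put

$$\begin{aligned}\mu_n=\varepsilon^2+\max_{k\le n}\big\{&E_k(\Delta A_k)^2+\lambda(E_k\Delta A_k)^2+A_k^2/\lambda\\&+\varepsilon E_k|\Delta B_k|^p+|E_k\Delta B_k|^p+|B_k/\lambda|^p\big\}.\end{aligned}$$

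Apply Lemma 1 to $\Delta(cQ)_k=c(k+1)\Delta Q_k+Q_k\Delta c(k)$. A term of $B_n$ with $j\ge2$ contributes $O(\varepsilon\lambda^{(j-1)(1-p)}+\lambda^{j(1-p)})$ to $E\mu_{k_1}$. Every other term contributes $O(1/\lambda)$. Hence $E\mu_{k_1}\le C\varepsilon^2$.

Now truncate:

$$\xi_n=\lambda^{-1/2}mg(X_n)I(|mg(X_n)|\le\sqrt\lambda),\qquad \eta_n=\lambda^{-1}v(X_n)I(|v(X_n)|\le\lambda).$$

This alters one of the first $k_1$ terms with probability at most $C\varepsilon$. Moreover,

$$\lambda|E\xi|+\lambda|E\eta|+|\lambda E\xi^2-1|+\lambda E|\xi|^3+\lambda E|\eta|^{3/2}\le C\varepsilon,\qquad\lambda E|\eta|\le C. \tag{2.4}$$

Let $\bar a_n,\bar b_n$ be the partial sums of the $\xi_i,\eta_i$. Define the nondecreasing adapted sequence

$$\zeta_n=\mu_n/\varepsilon+\max_{k\le n}(1+\bar a_k^2)(\sqrt{\mu_k}+\bar b_k^2).$$

Centering changes these sums by $O(\varepsilon)$ for $n\le k_1$. The product of the centered sums, minus its mean $O(\varepsilon)$, is a martingale. Its variance is $O(\varepsilon)$ by independence and (2.4). Doob's inequality gives $E\max_{n\le k_1}(1+\bar a_n^2)\bar b_n^2\le C\varepsilon$ and $E\max_{n\le k_1}\bar a_n^4\le C$. By the Cauchy–Schwarz inequality,

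$$E\zeta_{k_1}\le C\varepsilon. \tag{2.5}$$

**Step 2. A modified path.** Let $c_0$ be a small constant, to be fixed in Step 4, and put $n^*=k_1\wedge\min\{n:\zeta_n>c_0\}$. Starting from $a_0=0$ and $b_0=B_0/\lambda$, define

$$\Delta a_n=\xi_{n+1}+\alpha'_n,\qquad\Delta b_n=\eta_{n+1}+\beta'_n,$$

$$\alpha_n'=\lambda^{-1/2}\Delta A_n,\qquad\beta_n'=\lambda^{-1}\Delta B_nI(|\Delta B_n|\le\lambda).$$

For $n<n^*$ we have $\mu_n\le\varepsilon$, and hence $b_n=\bar b_n+B_n/\lambda$. Dropping subscripts, we get for these $n$

$$\lambda E_n\alpha'^2+\lambda E_n|\beta'|^{3/2}\le2\mu,\qquad\lambda|E_n\alpha'|+\lambda|E_n\beta'|\le3\sqrt\mu,$$

$$\lambda|E_n\Delta b|\le C\sqrt\mu,\quad\lambda E_n|\Delta b|^{3/2}\le C\varepsilon,\quad\lambda E_n|\Delta b|\le C,\quad|\Delta b|\le2, \tag{2.6}$$

$$(1+a^2)(\varepsilon+\sqrt\mu+b^2)\le C\zeta\le Cc_0. \tag{2.7}$$

Write $s=n/\lambda$. For $n\le n^*$ define

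$$Z_n=\big(s-\gamma b+H_1(s,b),\ a\Lambda(s,b)\big),\qquad\Lambda=1+b\ell(s)+H_2(s,b).$$

Here $\ell,H_1,H_2$ are smooth and vanish for $s\le s_0/2$, and $H_i(s,0)=\partial_bH_i(s,0)=0$. They are chosen so that

$$Z_n=\big(s(1+b/s)^{-\gamma},\ a(1+b/s)^{-(1+\gamma)/2}\big)\quad\text{for }s\ge s_0,\ |b|\le s_0/4.$$

By (2.3), if the truncation altered nothing, then $Z_n=(t_n,y_n)$ for $k_0\le n<n^*$. Also $Z_n\notin R$ for $n<k_0\wedge n^*$.

From now on $(t,y)$ denotes $Z_n$. Split its increment as

$$\Delta Z_n=J+(\beta,\alpha),\qquad J=(\tau,\xi)=(1/\lambda-\gamma\eta_{n+1},\ \xi_{n+1}).$$

The vectors $J$ are i.i.d. Continue the path after $n^*$ with $\alpha=\beta=0$.

**Lemma 2.** *For $n<n^*$,*

$$\lambda E_n\alpha=b\ell'(t)y+O(\zeta),\qquad\lambda E_n\xi\alpha=b\ell(t)+O(\zeta),\qquad\lambda E_n\alpha^2+\lambda|E_n\beta|\le C\zeta.$$

*Also $|\Delta t|\le C(|\Delta b|+1/\lambda)$, and $|\beta|\le\beta_1+\beta_2$ with $\beta_i\ge0$, $\lambda E_n\beta_1^{3/2}\le C\varepsilon\zeta^{3/4}$ and $\lambda E_n\beta_2\le C\zeta$.*

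*Proof.* We have

$$\beta=-\gamma\beta'+\Delta H_1,\qquad\alpha=(\Lambda-1)\xi+(\Lambda+\Delta\Lambda)\alpha'+(a+\xi)\Delta\Lambda.$$

Taylor's formula gives $|\partial_bH_1|\le C|b|$ and

$$\Delta H_1=\partial_bH_1\,\Delta b+O((\Delta b)^2+b^2/\lambda),$$

$$\Delta\Lambda=b\ell'(s)/\lambda+\partial_b\Lambda\,\Delta b+O((\Delta b)^2+b^2/\lambda+\lambda^{-2}).$$

By (2.4), (2.6) and Hölder's inequality, $\lambda E_n(\Delta\Lambda)^2+\lambda E_n|\xi\Delta\Lambda|\le C\varepsilon$. Take conditional expectations, and use (2.7), $t-s=O(|b|)$ and $y-a=O(|ab|)$. For the last claim, take $\beta_1=|\beta'|+C|b\,\Delta b|$ and $\beta_2=C((\Delta b)^2+b^2/\lambda)$, and use $\mu\le\varepsilon\zeta$. ∎

**Step 3. Expansion of one step.** Use the metric given by $\|(t,y)\|=|t|^{1/2}+|y|$, with closed balls $\mathcal B(z,r)$. Extend each finite $G_\pm$ by constants outside $[t_*,1]$, and let $\Gamma_\pm$ be its graph over $t\ge t_*$. Put

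$$\Gamma_0=\{t\ge1,\ y=x\},\qquad\Sigma=\Gamma_+\cup\Gamma_-\cup\Gamma_0,\qquad\Sigma_0=\Sigma\cap\{t\ge1\}.$$

Thus $\Sigma_0$ consists of at most three rays. Let $r_0=1/(100L)$ and $\bar\varepsilon=K\varepsilon$, where $K\ge10$ will be fixed in Step 4. Until then, constants do not depend on $K$. Define the 1-Lipschitz functions

$$\rho(z)=r_0\wedge(\bar\varepsilon+\operatorname{dist}(z,\Sigma))\ \le\ \kappa(z)=r_0\wedge(\bar\varepsilon+\operatorname{dist}(z,\Sigma_0)).$$

Call the step from $Z_n$ *long* if $\|\Delta Z_n\|>\kappa(Z_n)/10$, and *short* otherwise. Let $\hat N$ be the first $n$ at which $Z_n\in R$, or $n=n^*$, or a long step has just been made. In either of the last two cases the stop is *irregular*.

Put $\hat Z=Z_{\hat N-1}$ after a long step, and $\hat Z=Z_{\hat N}$ otherwise. Then

$$f(\hat Z)-f(Z_0)=\sum_{n<\hat N}\nabla_nf,\qquad\nabla_nf=(f(Z_{n+1})-f(Z_n))I(\text{short}).$$

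Call $2i+j$ the *weight* of $\partial_t^i\partial_y^j$, and write $\partial^{(k)}$ for any derivative of weight $k$. Say that $f$ has *size $M$ on scale $r$* at $z$ if

- $f$ is smooth in $\mathcal B(z,r/10)$, with $|\partial^{(k)}f|\le Mr^{-k}$ there for $1\le k\le4$;
- $|f(z')-f(z)|\le M\|z'-z\|/r$ for $z'\in\mathcal B(z,\kappa(z)/10)$.

Finally, put

$$\mathcal Lf=f_t+\tfrac12f_{yy},\qquad\mathcal Mf=\ell(t)f_{yy}+\ell'(t)yf_y,$$

$$\mathcal K_rf=\lambda f_{ty}E(\tau\xi;\|J\|\le r)+\tfrac16\lambda f_{yyy}E(\xi^3;\|J\|\le r),$$

$$\psi(r)=\lambda E\min(\|J\|^4/r^4,\|J\|^2/r^2)+\varepsilon^2r^{-4}.$$

A *dyadic* $r$ is a number $2^{-j}r_0\ge\bar\varepsilon$, $j\ge0$, and its *shell* is $\{r/2<\rho\le r\}$. Since $\lambda E\|J\|^3\le C\varepsilon$,

$$\psi(r)\le C\varepsilon r^{-3}\quad(r\ge\varepsilon),\qquad\sum_{r\text{ dyadic}}r^3\psi(r)\le C\varepsilon. \tag{2.8}$$

**Lemma 3.** *Let $n<\hat N$ and $\bar\varepsilon\le r\le\kappa(Z_n)$. If $f$ has size $M$ on scale $r$ at $Z_n$, then*

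$$\lambda E_n\nabla_nf=\mathcal Lf+b\mathcal Mf+\mathcal K_rf+O\big(M(\psi(r)+\zeta r^{-2})\big), \tag{2.9}$$

$$\lambda E_n\nabla_nf=\mathcal Lf+O\big(M(\varepsilon r^{-3}+\zeta^{1/2}r^{-2})\big). \tag{2.10}$$

*Moreover, $\lambda E_nI(\mathrm{long})\le C(\psi(\kappa)+\zeta\kappa^{-2})$.*

*Proof.* Put $\omega=\|J\|/r$, $\bar\alpha=|\alpha|/r$, $\bar\beta=|\beta|/r^2$ and

$$\Xi=\min(\omega^4,\omega^2)+\bar\alpha^2+\bar\beta\min(1,\omega+\bar\beta).$$

We claim that

$$\begin{aligned}\nabla_nf={}&f_y(\xi+\alpha)+f_t(\tau+\beta)+f_{yy}(\xi^2/2+\xi\alpha)\\&+(f_{ty}\tau\xi+f_{yyy}\xi^3/6)I(\omega\le1)+O(M\Xi).\end{aligned}$$

If $\omega,\bar\alpha,\bar\beta^{1/2}\le1/30$, the step is short and this is Taylor's formula. Otherwise $\Xi\ge c(1+\omega^2+\bar\alpha^2+\bar\beta)$, and every term is $O(M\Xi)$. This also shows that $I(\text{long})\le C\Xi$.

The last term of $\Xi$ is at most $C(\beta_1\|J\|r^{-3}+\beta_1^{3/2}r^{-3}+\beta_2r^{-2})$. By Lemma 2 and Hölder's inequality,

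$$\lambda E_n\Xi\le C(\psi(r)+\zeta r^{-2}+\varepsilon\zeta^{1/2}r^{-3})\le C(\psi(r)+\zeta r^{-2}).$$

Lemma 2 and (2.4) now give (2.9). Then (2.10) follows from (2.7) and (2.8). For the last claim take $r=\kappa$. ∎

**Step 4. Occupation estimates.** Write $\langle F\rangle=\lambda^{-1}E\sum_{n<\hat N}F_n$, where functions on the plane are evaluated at $Z_n$. Note that $\langle1\rangle\le3$.

**Lemma 4.** *If $c_0$ is small and $K$ is large, then*

$$\langle\zeta\rho^{-3/2}\kappa^{-1/2}\rangle\le C\varepsilon, \tag{2.11}$$

$$\langle I(r/2<\rho\le r)/\kappa\rangle\le Cr^2\quad\text{for every dyadic }r, \tag{2.12}$$

$$P(\text{irregular stop})+P(\|\hat Z-(1,x)\|\le\bar\varepsilon)\le C\bar\varepsilon. \tag{2.13}$$

*Proof.* Let $\bar\varepsilon\le r\le r_0$ and $k=\lceil4r^2\lambda\rceil$. For either sign, consider the tube event

$$\big\|Z_{n+j}-Z_n-\big(j/\lambda,\ \pm j/(\lambda r)\big)\big\|\le r/100\quad\text{for all }j\le k.$$

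Condition on $X_1,\ldots,X_n$ and use Lemma 2. Over these $k$ steps, the maximal absolute partial sum of the $\alpha$'s has $L^2$ norm at most $C\sqrt{c_0}\,r$. That of the $\Delta t-1/\lambda$ has $L^{3/2}$ norm at most $C(c_0+K^{-2/3})r^2$.

The $\xi$'s are i.i.d. with Lyapunov ratio at most $C/K$. As this ratio tends to zero, their normalized partial sums converge to Brownian motion (Prokhorov 1956). So for small $c_0$ and large $K$, each tube has conditional probability at least an absolute constant $c_1>0$. Fix $c_0$ accordingly.

Suppose $n<\hat N$ and $\rho(Z_n)\le r<r_0$. Since $Lr\le1/100$, one of the two tubes ends in $R$. Thus

$$E_nI\big(\hat N\le n+k,\ \|\hat Z-Z_n\|\le7r\big)\ge c_1. \tag{2.14}$$

At most $k$ indices satisfy $n<\hat N\le n+k$. Summing (2.14) shows that, from any stopping time, the expected number of further visits to $\{\rho\le r\}$ is at most $Cr^2\lambda$. For $r=r_0$ this is trivial.

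Define $\kappa_i$ like $\kappa$, using only the $i$-th ray. Suppose $Z_n$ is at distance $r$ from its endpoint $(1,x_i)$. The tube pointing away from $x_i$ reaches $t\ge1$ while keeping this distance between $r/5$ and $8r$. A short step changes $\kappa_i$ by at most a tenth. So in each passage of $\kappa_i$ through a factor of 100, the path stops with probability at least $c_1$.

It follows that the expected number of dyadic levels $H$ visited by $\kappa_i$ is bounded. Also $\kappa^{-1/2}\le\sum_i\kappa_i^{-1/2}$, and the dyadic sum $\sum_{r\le H}r^2r^{-3/2}H^{-1/2}$ is bounded. Hence

$$\lambda^{-1}E_n\sum_{n\le j<\hat N}(\rho^{-3/2}\kappa^{-1/2})(Z_j)\le C. \tag{2.15}$$

Summation by parts against the nondecreasing adapted sequence $\zeta$, with (2.5), proves (2.11).

Next let

$$\Pi_r(t,y)=\sum_iV^{-1/2}\exp\{-(y-x_i)^2/(2V)\},\qquad V=1+100r^2-t,$$

with $\Pi_r=0$ when $V\le0$. Away from its poles, $\Pi_r$ is smooth and $\mathcal L\Pi_r=0$. A point with $t<1$ is at distance at least $\kappa/2$ from the poles. By homogeneity, $\Pi_r$ has size $C/\kappa$ on scale $\kappa$ there. The quantity $Q=\sup_{\bar\varepsilon\le r\le r_0}E\Pi_r(\hat Z)$ is at most $C/\bar\varepsilon$, so it is finite.

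On the event in (2.14), $\hat Z$ is within $8r$ of a point $(t',y')\in\Sigma$ with $t'\le1$. For some $i$ we have $|y'-x_i|\le L(1-t')$. Therefore $\Pi_r(\hat Z)\ge c/(\kappa(Z_n)+r)$. Summing over $n$ as before gives

$$\langle I(r/2<\rho\le r)/\kappa\rangle\le Cr^2(1+Q).$$

Apply (2.10) to $\Pi_r$, and use $\zeta^{1/2}\kappa^{-3}\le\varepsilon\kappa^{-4}+\varepsilon^{-1}\zeta\kappa^{-2}$. By (2.11) and the last display,

$$Q\le C+C\varepsilon\langle\rho^{-3}\kappa^{-1}\rangle+C\varepsilon^{-1}\langle\zeta\kappa^{-2}\rangle\le C+C(1+Q)/K.$$

Fix $K$ so large that this implies $Q\le C$. This proves (2.12), and $E\Pi_{\bar\varepsilon}(\hat Z)\le C$ bounds the second term in (2.13).

Since $\psi(\kappa)\le\rho\psi(\rho)/\kappa$, the probability of a long step before stopping is at most a constant times

$$\big\langle(\rho\psi(\rho)+\zeta/\rho)/\kappa\big\rangle\le C\varepsilon. \tag{2.16}$$

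Here we used (2.8), (2.11) and (2.12). Finally, $P(n^*<k_1)\le C\varepsilon$ by (2.5), and $n^*=k_1$ implies $Z_{k_1-1}\in R$. ∎

**Step 5. The test function.** Let $u(t,y)$ be the probability that $(t+s,y+W_s)_{s\ge0}$ first enters $R$ in $R_+$. Then $u(0,0)=\pi_+$, and $u=I_{R_+}$ on $R$.

A path moving forward in time cannot leave $R_+$ or $R_-$ without meeting $\Sigma$. So $u$ has the mean value property in every box avoiding $\Sigma$. Hence $u$ is smooth off $\Sigma$, with $\mathcal Lu=0$.

We use the interior estimate for the heat equation (Krylov 1996, Chapter 8): if $\mathcal Lv=F$ in $\mathcal B(z,r)$, with $F$ smooth, then

$$r^k|\partial^{(k)}v(z)|\le C_k\Big(\sup|v|+\max_{j\le k+2}r^{2+j}\sup|\partial^{(j)}F|\Big), \tag{2.17}$$

the suprema being taken over that ball.

At each $(t',y')\in\Sigma$, the set $R$ contains one of the wedges $\{t\ge t',\ \pm(y-y')\ge L(t-t')\}$. Start at $z$, wait until time $t'$ if necessary, and apply the gambler's ruin estimate for Brownian motion with drift $L$. For $r\le r_0$ this gives

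$$P_z(\text{leave }\mathcal B(z,r)\text{ before entering }R)\le C\operatorname{dist}(z,\Sigma)/r. \tag{2.18}$$

Because $G_+-G_-\ge1/L$, a ball of radius $r\le r_0$ can meet both $R_+$ and $R_-$ only if its center is within $3r$ of $\Gamma_0$. Using (2.18) with $r=\kappa(z)/12$, we get

$$\operatorname{osc}_{\mathcal B(z,s)}u\le Cs/\kappa(z)\quad\text{for }s\ge\rho(z). \tag{2.19}$$

For $s\ge\kappa(z)/24$ this bound is trivial.

Let $(\Theta_1,\Theta_2)$ have a smooth density supported in $[0,1]\times[1,2]$, and put

$$f(t,y)=Eu(t+\varepsilon^2\Theta_1,\ y+\varepsilon\Theta_2).$$

Then $f\ge I_{R_+}$ and $f(Z_0)=\pi_++O(\varepsilon)$. At distance more than $4\varepsilon$ from $\Sigma$ we have $\mathcal Lf=0$. At such points of $R$ we also have $f_y=f_{yy}=0$.

Combine (2.19) with (2.17) where $\rho\ge2\bar\varepsilon$, and with differentiation of the density elsewhere. This yields

$$|\partial^{(k)}f|\le C_k\rho^{1-k}/\kappa,\qquad k\ge1. \tag{2.20}$$

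By (2.19) and (2.20), $f$ has size $C\rho/\kappa$ on scale $\rho$. By (2.12), $\langle|\mathcal Lf|\rangle\le C\varepsilon$. Summing (2.9) and using (2.16), we obtain

$$Ef(\hat Z)=\pi_++\langle\mathcal K_\rho f\rangle+\langle b\mathcal Mf\rangle+O(\varepsilon). \tag{2.21}$$

Taking absolute values in the two remaining terms would lose a logarithm in the first and a power of $\lambda$ in the second. We treat each with a corrector.

**Step 6. The third-order term.** By (2.12) and (2.20), each shell contributes $O(1)$ to $\langle|f_{ty}|+|f_{yyy}|\rangle$. Also $f_{ty}=-f_{yyy}/2$ where $\rho\ge2\bar\varepsilon$. By Fubini's theorem and $\lambda E\|J\|^3\le C\varepsilon$, the bound $\langle\mathcal K_\rho f\rangle=O(\varepsilon)$ will follow from

$$\sup_{r\ge0}\big|\langle f_{yyy}I(\rho\ge r)\rangle\big|\le C. \tag{2.22}$$

Let $\chi_r$ be a smooth function equal to 1 within distance $r$ of $\Sigma$ and to 0 beyond distance $2r$, with $|\partial^{(k)}\chi_r|\le C_kr^{-k}$. Put $r^*=\operatorname{dist}(\Gamma_0,\Gamma_+\cup\Gamma_-)$. Outside a bounded number of shells, $I(\rho\ge r)$ is a sum of at most two functions $\chi=\chi_{r_2}-\chi_{r_1}$, where $\bar\varepsilon\le r_1<r_2\le r_0/2$ and either $r_2\le r^*/10$ or $r_1\ge r^*$. It therefore suffices to bound $\langle\chi f_{yyy}\rangle$.

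In the first case, the support of $\chi$ has separate parts near $\Gamma_+$, $\Gamma_-$ and $\Gamma_0$. In the second, it has separate parts near $\Gamma_+$ and $\Gamma_-$. On each part let $G$ be the corresponding function $G_+$, $G_-$ or $x$. Then $|y-G(t)|\le C\rho$ there. Define

$$w_1=\chi\,(y-G(t))f_{yy}.$$

This function vanishes on $R$, and $|w_1|\le C/\kappa\le C/\varepsilon$. By (2.13), $Ew_1(\hat Z)-w_1(Z_0)=O(1)$.

At step $n$, inside $\mathcal B(Z_n,\rho/10)$, replace $G$ by its value at the current time. This changes $\lambda E_n\nabla_nw_1$ by $O(1/(\rho\kappa))$, because $\lambda E_n|\Delta t|\le C$. The resulting function has size $C/\kappa$ on scale $\rho$. Applying $\mathcal L$ to it gives $\chi f_{yyy}$, plus a term $O(\rho^{-2}\kappa^{-1})$ supported on a bounded number of shells. Hence (2.10) gives

$$|\langle\chi f_{yyy}\rangle|\le C+C\big\langle(\rho^{-1}+\varepsilon\rho^{-3}+\zeta^{1/2}\rho^{-2})/\kappa\big\rangle.$$

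Since $\zeta^{1/2}\rho^{-2}\le\varepsilon\rho^{-3}+\zeta/(\varepsilon\rho)$, Lemma 4 bounds the right side by $C$. This proves (2.22).

**Step 7. The studentization term.** Put $F=(1-\chi_{\bar\varepsilon})\mathcal Mf$. It vanishes on $R$, and

$$|\partial^{(k)}F|\le C_k(1+|y|)\rho^{-1-k}/\kappa.$$

Let $T$ be the Brownian entrance time of $R$. For $t\ge-2$ define

$$w(t,y)=E\int_0^TF(t+s,y+W_s)\,ds.$$

Then $w=0$ on $R$. The mean value argument used for $u$ gives $\mathcal Lw=-F$ off $\Sigma$. We claim that

$$|w|\le CM,\qquad M=(1+|y|)(\rho/\kappa)^{3/4}. \tag{2.23}$$

The tube argument applies equally to Brownian motion. So its expected time in the shell of $r$ is at most $Cr^2$, and (2.15) holds with an integral in place of the sum. Integration by parts against $1+\max_{s'\le s}|y+W_{s'}|$ gives $|w|\le C(1+|y|)$.

Now start at $z$ and use (2.18). The shell of $r$ is reached with probability at most $C\min(1,\rho(z)/r)$. The ball $\mathcal B(z,\kappa(z)/10)$ is left with probability at most $C\rho(z)/\kappa(z)$. Consequently

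$$\frac{|w(z)|}{1+|y|}\le C\sum_{r\le2\kappa}\frac r\kappa\min\Big(1,\frac\rho r\Big)+C\frac\rho\kappa\le C\frac\rho\kappa\log\frac{2\kappa}\rho,$$

the sum being over dyadic $r$. This proves (2.23).

By (2.17), $w_2=(1-\chi_{\bar\varepsilon})w$ has size $CM$ on scale $\rho$. The cutoffs act only where $\rho\le3\bar\varepsilon$, so

$$\mathcal Lw_2=-\mathcal Mf+O(M\varepsilon\rho^{-3}).$$

Consider the identity

$$b_{\hat N}w_2(\hat Z)-b_0w_2(Z_0)=\sum_{n<\hat N}\big(b\,\nabla_nw_2+w_2\,\Delta b+\Delta b\,\nabla_nw_2\big). \tag{2.24}$$

By (2.6), Lemma 2 and Hölder's inequality, $\lambda E_n|\Delta b|\,\|\Delta Z_n\|\le C\sqrt{\varepsilon\zeta}$. Thus, by (2.10), $\lambda$ times the conditional mean of a summand equals $-b\mathcal Mf$, up to an error at most

$$CM\big(|b|\varepsilon\rho^{-3}+|b|\zeta^{1/2}\rho^{-2}+\sqrt\mu+\sqrt{\varepsilon\zeta}/\rho\big)\le C\big(\zeta\rho^{-3/2}\kappa^{-1/2}+\varepsilon^2\rho^{-3}\kappa^{-1}\big).$$

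Here we used (2.7) and, for the first term, the arithmetic–geometric mean inequality. By Lemma 4 the total error is $O(\varepsilon)$.

On the left of (2.24), $b_0w_2(Z_0)=O(1/\lambda)$. The variable $b_{\hat N}w_2(\hat Z)$ vanishes unless the stop is irregular. Its second moment is at most

$$CE\zeta_{k_1}+C\big\langle(1+y^2)\lambda E_n(\Delta b)^2\big\rangle\le C\varepsilon.$$

By (2.13) and the Cauchy–Schwarz inequality, its mean is $O(\varepsilon)$. Hence $\langle b\mathcal Mf\rangle=O(\varepsilon)$.

**Proof of Theorem 1.** By Steps 1 and 2 and (2.13), outside an event of probability $O(\varepsilon)$ the stop is regular, $N=\hat N$ and $(t_N,y_N)=\hat Z$. So (2.21) and Steps 6 and 7 give

$$P((t_N,y_N)\in R_+)\le\pi_++C\varepsilon.$$

The same argument, with $1-u$ and $-\Theta_2$ in place of $u$ and $\Theta_2$, gives $P((t_N,y_N)\in R_-)\le1-\pi_++C\varepsilon$. This proves the first claim.

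The expected number of steps before $\hat N$ with $2L(1+|y|)|\Delta t|>\kappa/10$ is at most $C\langle\zeta\kappa^{-2}\rangle\le C\varepsilon$. Exclude this event as well.

Suppose that $t_N\ge1$ and that $y'$ and $y_N$ give different decisions. With $\kappa=\kappa(Z_{N-1})$, we then have $|y_N-x|\le\kappa/10$ and $\sqrt{t_N-1}\le\kappa/10$. Hence $\kappa\le\bar\varepsilon+3\kappa/10$, and so $\|\hat Z-(1,x)\|\le\bar\varepsilon$. By (2.13) this has probability $O(\varepsilon)$. ∎

**Proof of Theorem 2.** Take $\gamma=\nu=1$, $\lambda=x_0^2/d^2$ and no boundaries. Since $N_d\ge\sqrt\lambda$, the rule is unchanged for small $d$ if $n_0$ is replaced by $\lceil\sqrt\lambda\rceil$. Apply Theorem 1 with $y'=y_N/t_N=\sqrt\lambda(U_N-\theta)$. ∎

**Proof of Theorem 3.** Again put $\lambda=x_0^2/d^2$ and $N=N_d$. For symmetric signs, $S_n^2=n(1-U_n^2)/(n-1)$. Hence $\lambda-1\le N\le\lambda+4$ whenever $\sqrt\lambda|U_N|\le1$. Since $NU_N$ is an integer, $\sqrt\lambda U_N$ takes $O(\sqrt\lambda)$ values in $[-1,1]$. Its distribution function is therefore constant on a subinterval of length $c/\sqrt\lambda$, and $D_d\ge cd$.

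For $\delta<1$, let $P$ be proportional to the measure with mass $1/2$ at each of $\pm1$ and mass $p_j=j^{-2}z_j^{-2-\delta}$ at $z_j$. The rapidly increasing sequence $z_j$ will be chosen inductively. Let $P_j$ be $P$ conditioned on $\{X_1<z_j\}$. It has bounded support and depends only on $z_1,\ldots,z_{j-1}$. Its variance is bounded uniformly in $j$, and its mean is at most $\theta-cp_jz_j$.

Under $P_j$, Chebyshev's inequality gives $N\le C\lambda$ except with probability $C_j/\lambda$. The first $C\lambda$ observations from $P$ and $P_j$ can be coupled to agree except with probability $C\lambda p_j$. Theorem 2, applied to $P_j$ with $\delta=1$, therefore gives

$$P(U_N\le\theta)\ge\Phi(c\sqrt\lambda\,p_jz_j)-C\lambda p_j-C_j\lambda^{-1/2},$$

where $C_j$ depends only on $P_j$.

Take $\lambda=(z_j/A)^2$ with $A$ a large constant. For large $j$, the right side is at least

$$\tfrac12+A^{-2-\delta}j^{-2}\lambda^{-\delta/2}-C_j\lambda^{-1/2}.$$

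Choose $z_j$ so large that the last term is at most half the preceding one and $\log z_j\ge j^3$. The claim follows. ∎
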